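# Causal Deadline Scheduling over I.I.D. Fading Channels Keeps Half of the Non-causal Energy Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet of $B$ nats has to cross a fading channel in $T$ slots, with transmission at capacity and no outage. We prove that for every $B$, every $T\ge2$ and every i.i.d. fading distribution with finite mean inverse gain, a causal scheduler can keep at least half of the expected energy that non-causal scheduling saves over equal-bit scheduling. The scheduler has the form proposed by Lee and Jindal, with new thresholds given by a scalar recursion. For each $B>0$ and $T\ge2$, no causal scheduler can guarantee more than one half. We then remove all knowledge of the channel statistics. At any fixed rate $B/T$, one scheduler keeps a fraction $\frac12-O(T^{-1/3}\ln T)$ of the savings, uniformly over all exchangeable fading with finite mean inverse gain. On this class of channels, a scheduler without statistics can dominate equal-bit scheduling if and only if $T\ge3$.

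## I. Introduction

A transmitter facing a hard deadline can ignore the fading and send the same amount in every slot. If it knew all the channel gains in advance, it could save energy by inverse waterfilling (IWF). A real transmitter learns the gains one at a time. Data sent early may miss a better channel, and data held back must be sent later at whatever cost the channel imposes.

This paper determines how much of the non-causal saving a causal transmitter can be sure to keep. Under i.i.d. fading the answer is exactly one half, for every packet size and every deadline of at least two slots.

### A. Prior Work

Fu, Modiano and Tsitsiklis [3] formulated the problem as a dynamic program. Lee and Jindal [1] solved it for the Shannon energy function when $T=2$. For longer deadlines they proposed two simple schedulers, Suboptimal I and II, and a one-shot scheduler. Their evidence for near-optimality was numerical, and they left open the improvement of Suboptimal II for small packets. In [2] they proved the optimality of three different schedulers in the limits $B\to0$, $B\to\infty$ and $T\to\infty$. Results on related allocation problems, such as [4], [5], give additive losses whose constants depend on a fixed regular distribution.

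Comparisons of causal and non-causal decisions are known as prophet inequalities. When rewards are maximized, a factor of one half is classical [6], [7], and it extends to divisible goods with concave values [8]. In those problems a declined opportunity leaves no obligation. When costs are minimized, the ratio of causal to non-causal cost is unbounded even for i.i.d. costs [9], and the positive results depend on the distribution [10], [11]. The result closest in spirit to ours is the factor of one half for buying and selling a single unit at i.i.d. linear prices [12]. The shape of the cost matters here: for general convex energy functions no positive fraction can be guaranteed (Section III-D).

Our scheduler without statistics builds on an idea of Kesselheim et al. [13], which is to solve the non-causal problem on the inputs seen so far.

### B. Summary of Contribution

Let $\bar J^{\rm eq}$ and $\bar J^{\rm IWF}$ be the expected energies of equal-bit and non-causal scheduling. For i.i.d. gains with $\mathbb E[1/g]<\infty$, we construct a causal scheduler whose expected energy $\bar J^\star$ satisfies

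$$
\underbrace{\bar J^{\rm eq}-\bar J^\star}_{\text{causal saving}}\ \ge\ \frac12\,\underbrace{\left(\bar J^{\rm eq}-\bar J^{\rm IWF}\right)}_{\text{non-causal saving}} .\tag{1}
$$

No other condition on the distribution is needed, and the constant is sharp for each $B>0$ and $T\ge2$. The scheduler is optimal for $T=2$. Its thresholds tend to the one-shot thresholds as $B\to0$ and to those of Suboptimal II as $B\to\infty$.

At a fixed rate and as $T\to\infty$, the same constant is attained without channel statistics. This second result requires only exchangeable gains with $\mathbb E[1/g]<\infty$. It therefore covers i.i.d. fading multiplied by an unknown shadowing factor, as well as any fixed set of gains visited in uniformly random order.

Section II states the model. Sections III and IV treat scheduling with and without statistics, and Section V concludes. The longer proofs are in the appendices.

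*Notations:* Information is measured in nats. We write $\langle u\rangle_a^b=\min(\max(u,a),b)$ and $u^+=\max(u,0)$. For a list $x$, its mean is $\bar x$, and $x_{-j}$ is the list with entry $j$ removed.

## II. Problem Formulation

As in [1], slot $t$ is the one in which $t$ slots remain. Its gain is $g_t>0$, and we put $X_t=1/g_t$. Sending $b\ge0$ nats in that slot costs $X_t\phi(b)$, where $\phi(b)=e^b-1$. A causal scheduler chooses $b_t$ from $g_T,\dots,g_t$ and must ensure that $\sum_tb_t=B$. The backlog at the start of slot $t$ is $\beta_t$. Throughout,

$$
\nu_1=\mathbb E[1/g]<\infty .
$$

For a list $x$ of $t$ inverse gains, define

$$
F_t(\beta)=t\phi(\beta/t),\qquad W(x;\beta)=\min\Big\{\sum_ix_i\phi(b_i):\ b_i\ge0,\ \sum_ib_i=\beta\Big\}.
$$

For $\beta>0$ the minimizer is the IWF allocation $b_i=(\ln(\Lambda/x_i))^+$, where $\Lambda$ is the water level. The two reference energies are

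$$\bar J_t^{\rm eq}(B)=\nu_1F_t(B),\qquad \bar J_t^{\rm IWF}(B)=\mathbb E\,W(X_1,\dots,X_t;B).
$$

The least expected energy of a causal scheduler is denoted by $\bar J_t^{\rm opt}(B)$.

## III. Scheduling with Known Statistics

In this section the gains are i.i.d. with a known distribution.

### A. The Scheduler

Suppose that at slot $t\ge2$ the current inverse gain is $x$, and each of the $n=t-1$ later slots is treated as having inverse gain $a$. The best current allocation then minimizes $x\phi(b)+aF_n(\beta-b)$. It equals $\langle \beta/t+(n/t)\ln(a/x)\rangle_0^\beta$, and the minimum is

$$
W(x,a,\dots,a;\beta)=
\begin{cases}
x\phi(\beta),& x\le ae^{-\beta},\\
te^{\beta/t}x^{1/t}a^{n/t}-x-na,& ae^{-\beta}\le x\le ae^{\beta/n},\\
aF_n(\beta),& x\ge ae^{\beta/n}.
\end{cases}\tag{2}
$$

We choose $a$ by matching this model to its own expected cost at the full packet size:

$$
a_1=\nu_1,\qquad a_t=\frac{\mathbb E\,W(X,\overbrace{a_{t-1},\dots,a_{t-1}}^{t-1};B)}{F_t(B)} .\tag{3}
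$$

The scheduler sends $b_1=\beta_1$ and, for $t\ge2$,

$$
b_t=\Big\langle\frac{\beta_t}{t}+\frac{t-1}{t}\ln\frac{g_t}{\eta_t}\Big\rangle_0^{\beta_t},\qquad \eta_t=\frac1{a_{t-1}} .\tag{4}
$$

This is the general form introduced in [1]. The difference is that the thresholds now depend on $B$. Each takes one scalar expectation to compute. We write $\bar J_T^\star(B)$ for the expected energy of (4).

### B. The Savings Guarantee

**Theorem 1.** *Let the gains be i.i.d. with $\nu_1<\infty$. For every $B>0$ and $T\ge2$,*

$$
\frac{\bar J_T^\star(B)}{\bar J_T^{\rm eq}(B)}\ \le\ \frac{a_T}{\nu_1}\ \le\ \frac1T\sum_{t=1}^T\frac{\bar J_t^{\rm IWF}(B)}{\bar J_t^{\rm eq}(B)}\ \le\ \frac12\left(1+\frac{\bar J_T^{\rm IWF}(B)}{\bar J_T^{\rm eq}(B)}\right).\tag{5}
$$

*In particular, (1) holds.*

Each inequality in (5) rests on one lemma. The first shows that matching at the full packet size is conservative for every smaller backlog. It is a non-causal counterpart of [2, Theorem 6].

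**Lemma 1.** *For any list $x$ of $t$ positive numbers, $W(x;\beta)/F_t(\beta)$ is nondecreasing in $\beta>0$.*

The second compares one causal step with a whole non-causal allocation, for an arbitrary value of $a$.

**Lemma 2.** *Let $X_1,\dots,X_t$ be positive, integrable and i.i.d., with $t\ge2$. For all $a,B>0$,*

$$
t\,\mathbb E\,W(X_1,\overbrace{a,\dots,a}^{t-1};B)\le \mathbb E\,W(X_1,\dots,X_t;B)+(t-1)aF_t(B).
$$

The third is deterministic. It limits how much of the relative saving is lost when one slot is removed and the packet stays the same.

**Lemma 3.** *For $t\ge3$, $B>0$ and any list $x$ of $t$ positive numbers,*

$$
\bar x-\frac1t\sum_{j=1}^t\frac{W(x_{-j};B)}{F_{t-1}(B)}\ \ge\ \frac{t-2}{t-1}\left(\bar x-\frac{W(x;B)}{F_t(B)}\right).
$$

The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Fix the thresholds computed for $B$. Let $V_t(\beta)$ be the expected energy of (4) with $t$ slots and backlog $\beta$. We claim that $V_t(\beta)\le a_tF_t(\beta)$ for $0\le\beta\le B$.

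This is an equality when $t=1$ or $\beta=0$. Otherwise, induction, the choice of $b_t$ and Lemma 1 give

$$
\begin{aligned}
V_t(\beta)&\le\mathbb E\big[X_t\phi(b_t)+a_{t-1}F_{t-1}(\beta-b_t)\big]\\
&=\mathbb E\,W(X_t,a_{t-1},\dots,a_{t-1};\beta)\le a_tF_t(\beta).
\end{aligned}
$$

This proves the first inequality.

Put $N_t=\bar J_t^{\rm IWF}(B)/F_t(B)$, so that $N_1=a_1=\nu_1$. Lemma 2 with $a=a_{t-1}$ gives

$$
ta_t-(t-1)a_{t-1}\le N_t .
$$

Summing yields $Ta_T\le\sum_{t=1}^TN_t$, which is the second inequality.

Taking expectations in Lemma 3 shows that $(\nu_1-N_t)/(t-1)$ is nonincreasing for $t\ge2$. Hence

$$
\nu_1-N_t\ge\frac{t-1}{T-1}(\nu_1-N_T),\qquad 1\le t\le T.
$$

The factors $(t-1)/(T-1)$ have average $1/2$, which proves the third inequality. ∎

### C. Optimality of the Constant

**Theorem 2.** *For every $B>0$, $T\ge2$ and $\varepsilon>0$, there is a continuous i.i.d. fading distribution, with compact support in $(0,\infty)$, for which*

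$$
\bar J_T^{\rm eq}(B)-\bar J_T^{\rm opt}(B)<\left(\tfrac12+\varepsilon\right)\left(\bar J_T^{\rm eq}(B)-\bar J_T^{\rm IWF}(B)\right).
$$

*Proof.* See Appendix C. ∎

The extremal channel is almost constant but occasionally excellent. A non-causal scheduler puts the whole packet in an excellent slot. A causal scheduler cannot afford to wait for so rare an event, so on average it has already paid for half of the other slots when the event occurs.

### D. Remarks on the Scheduler

*1) Limiting cases.* The one-shot thresholds of [1] are $1/\omega_t$, where $\omega_2=\nu_1$ and $\omega_{t+1}=\mathbb E\min(X,\omega_t)$. The thresholds of Suboptimal II are $(\nu_1\cdots\nu_{t-1})^{-1/(t-1)}$, where $\nu_k=(\mathbb EX^{1/k})^k$.

**Proposition 1.** *Under the assumptions of Theorem 1, scheduler (4) is optimal for $T=2$. For fixed $t$, we have $a_t\to\omega_{t+1}$ as $B\to0$ and $a_t\to(\nu_1\cdots\nu_t)^{1/t}$ as $B\to\infty$. For fixed $T$, the ratio $\bar J_T^\star(B)/\bar J_T^{\rm opt}(B)$ tends to $1$ in both limits.*

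*Proof.* For $T=2$ the model $a_1F_1$ is the exact cost-to-go.

By (2), $W(x,a,\dots,a;B)/F_t(B)$ tends to $\min(x,a)$ as $B\to0$ and to $x^{1/t}a^{1-1/t}$ as $B\to\infty$, locally uniformly in $a>0$. It is bounded by $x+a$. Dominated convergence and induction give the limits of $a_t$.

Since $\phi(b)\ge b$ and the linear-cost problem has value $B\omega_{T+1}$, we have $\bar J_T^{\rm opt}(B)\ge B\omega_{T+1}$. The relaxation in [1, Section IV-B] gives

$$
\bar J_T^{\rm opt}(B)\ge Te^{B/T}(\nu_1\cdots\nu_T)^{1/T}-T\nu_1 .
$$

These lower bounds match $a_TF_T(B)$ in the respective limits. ∎

*2) Comparison with the earlier thresholds.* Suboptimal I and II guarantee no fraction larger than $3/(T-1)$. To see this, let $X=1/2$ with probability $p$, and otherwise let $X=1\pm p$ with equal probabilities.

For small $p$, and then small $B$, both schedulers send everything in the first slot with $X<1$, or in the last slot if there is none. As $B\to0$, their saving per nat is at most $\nu_1-\mathbb E[X\mid X<1]=3p/2+O(p^2)$. The non-causal saving per nat is at least $(T-1)p/2+O(p^2)$.

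*3) The energy function matters.* Take $T=B=2$ and replace $\phi(b)$ by the convex function $\max(b,2b-1)$. Let $X$ be $1$ or $3$ with equal probabilities. Neither value of the first gain makes a departure from equal-bit scheduling profitable. A non-causal scheduler saves one unit whenever the two gains differ.

*4) Savings are measured in energy.* The analogue of (1) in decibels is false. If $T=2$ and $X$ is non-degenerate with values in $[1,e^B]$, then (2) gives

$$
(\bar J_2^{\rm opt})^2-\bar J_2^{\rm eq}\bar J_2^{\rm IWF}=4e^{B/2}\nu_1(\sqrt{\nu_1}-\sqrt{\nu_2})^2>0 .
$$

## IV. Scheduling without Statistics

Call a causal scheduler *blind* if it uses only $B$, $T$ and the gains observed during the current packet. In this section the gains need only be exchangeable, meaning that their joint distribution is invariant under permutations. We put $r=B/T$. Here and in Appendix D, slots are numbered in order of arrival.

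### A. Short Deadlines

**Theorem 3.** *Consider all exchangeable gains with $\nu_1<\infty$. For $T=2$, the only blind scheduler that never has higher expected energy than equal-bit scheduling is equal-bit scheduling itself. For every $T\ge3$ and $B>0$, there is a blind scheduler that is never worse, and is strictly better unless the gains are almost surely all equal.*

*Proof.* On a constant channel, strict convexity forces the first allocation to be $r$, whatever the first gain is. This settles $T=2$.

For $T\ge3$, put $w_{ij}=(X_i-X_j)/(X_i+X_j)$ and $\epsilon=\min(r,1/10)$. Send $r+\epsilon w_{12}$ in the second slot, $r-\epsilon w_{12}$ in the third, and $r$ elsewhere. Since $e^u\le1+u+u^2$ for $|u|\le1$, the saving is at least

$$
e^r\left[\epsilon w_{12}(X_3-X_2)-\epsilon^2w_{12}^2(X_2+X_3)\right].
$$

Let $v=\mathbb E[X_2w_{12}^2]$. Exchangeability gives $\mathbb E[X_3w_{12}]=0$ and $\mathbb E[-X_2w_{12}]=v$. Because $|w_{ij}|=\tanh(\frac12|\ln(X_i/X_j)|)$, we have $|w_{12}|\le|w_{13}|+|w_{23}|$, and so $\mathbb E[X_3w_{12}^2]\le4v$.

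The expected saving is therefore at least $e^r(\epsilon-5\epsilon^2)v$. It is positive unless the gains are almost surely all equal. ∎

### B. Waterfilling over the Past

For long deadlines we waterfill over the gains already seen. An exceptionally good gain would lead this rule to defer data in anticipation of another one. We therefore clip such gains and treat the extra nats that they carry as a bonus.

Set

$$
m=\lceil T^{2/3}\ln T\rceil,\qquad n=T-m,\qquad D=r+2\ln T,\qquad \Theta=\tfrac12m\min(r,1).
$$

If $4m>T$ or $D>\Theta$, use equal-bit scheduling. For fixed $r$ this happens for only finitely many $T$. Otherwise proceed in three phases.

1. **Observation.** Send $r$ nats in each of the first $m$ slots. Let $x^\circ$ be the largest inverse gain among them, and put $c=x^\circ/T^2$. Denote the later inverse gains by $z_1,\dots,z_n$, and define
$$
\tilde z_j=\max(z_j,c),\qquad k_j=\ln\frac{\tilde z_j}{z_j},\qquad K_j=\sum_{i\le j}k_i,\qquad \rho_j=\Big(r-\frac{K_j}{n}\Big)^+ .
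$$

2. **Waterfilling.** For $j=1,\dots,n-m$, call step $j$ *regular* if at least half of $z_1,\dots,z_j$ are at most $x^\circ$. At a regular step, compute the IWF allocation of $j\rho_j$ nats over $\tilde z_1,\dots,\tilde z_j$, and write its last entry as $\rho_j+d_j$. At other steps put $d_j=0$. Let $M_j=d_1+\dots+d_j$. Put $\chi_j=1$ if $|M_i|\le\Theta$ for all $i<j$, and $\chi_j=0$ otherwise. Send $\rho_j+\chi_jd_j+k_j$ nats.

3. **Settlement.** With $I=\sum_j\chi_jd_j$, send $r-I/m$ nats in each of the last $m$ slots.

Every allocation is truncated at the remaining backlog. Let $\bar J_T^{\rm bl}(B)$ be the expected energy.

**Theorem 4.** *For each $r>0$ there is a constant $C_r$ with the following property. For all $T\ge2$ the blind scheduler meets the deadline, and for all exchangeable gains with $\nu_1<\infty$,*

$$
\bar J_T^{\rm eq}(rT)-\bar J_T^{\rm bl}(rT)\ge\left(\frac12-C_r\frac{\ln T}{T^{1/3}}\right)\left(\bar J_T^{\rm eq}(rT)-\bar J_T^{\rm IWF}(rT)\right).\tag{6}
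$$

*Moreover, for each fixed i.i.d. distribution with $\nu_1<\infty$,*

$$
\frac1T\left(\bar J_T^{\rm bl}(rT)-\bar J_T^{\rm IWF}(rT)\right)\to0 .
$$

*Proof.* See Appendix D. ∎

The constant $C_r$ does not depend on the fading. There is no additive error in (6), so the bound applies even when the available saving is tiny or comes from a single slot. By Theorem 2, the limit $1/2$ cannot be improved, even with full knowledge of an i.i.d. distribution.

## V. Conclusion

For the Shannon energy function and i.i.d. fading with finite mean inverse gain, the fraction of the non-causal saving that causal scheduling can guarantee is exactly one half, for each $B>0$ and $T\ge2$. The scheduler form of Lee and Jindal attains it once the thresholds depend on the packet size. At a fixed rate, a blind scheduler attains the same fraction as $T\to\infty$. The best blind fraction at finite deadlines, and the best fraction when a window of future gains is known, remain open.

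## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $0<\beta\le B$ and $\theta=F_t(\beta)/F_t(B)\le1$. The function

$$
u(b)=\ln(1-\theta+\theta e^b)
$$

is convex, is nonnegative for $b\ge0$, and satisfies $\phi(u(b))=\theta\phi(b)$.

If $(b_i)$ is optimal for $B$, Jensen's inequality gives $\sum_iu(b_i)\ge tu(B/t)=\beta$. Thus $(u(b_i))$ delivers at least $\beta$ nats with energy $\theta W(x;B)$. Hence $W(x;\beta)\le\theta W(x;B)$. ∎

*Proof of Lemma 2.* By homogeneity take $a=1$. Put $n=t-1$ and

$$
Y_i=\langle X_i\rangle_{e^{-B}}^{e^{B/n}},\qquad \delta_i=(Y_i-X_i)^+,\qquad \mu=\mathbb EY_1^{1/t},\qquad \kappa=\mathbb E[Y_1+\phi(B)\delta_1].
$$

In all three cases of (2),

$$
W(X_1,1,\dots,1;B)=te^{B/t}Y_1^{1/t}-Y_1-n-\phi(B)\delta_1 .
$$

Its expectation is $te^{B/t}\mu-n-\kappa$.

Now take any feasible allocation. Using $X_i\ge Y_i-\delta_i$, then $0\le\phi(b_i)\le\phi(B)$, and then the arithmetic-geometric mean inequality, we get

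$$
\sum_iX_i\phi(b_i)\ge te^{B/t}\prod_iY_i^{1/t}-\sum_i\big(Y_i+\phi(B)\delta_i\big).
$$

By independence, $\mathbb E\,W(X_1,\dots,X_t;B)\ge te^{B/t}\mu^t-t\kappa$. Therefore

$$
t\,\mathbb E\,W(X_1,1,\dots,1;B)-\mathbb E\,W(X_1,\dots,X_t;B)\le te^{B/t}(t\mu-\mu^t)-tn .
$$

Since $t\mu-\mu^t\le n$ for all $\mu\ge0$, the right side is at most $nF_t(B)$. ∎

## Appendix B: Proof of Lemma 3

As $B\to\infty$, the lemma becomes a Popoviciu-type inequality for the exponential function. Step 2 below is the standard reduction for half-convex functions [14], and the last comparison in Step 3 is an inequality of Bennett and Jameson [15]. We prove both. Put $n=t-1$.

*Step 1: Reduction to an inequality on a simplex.* Let $b$ be the IWF allocation for $x$. By homogeneity we may take its water level to be $1$. Then $x_i=e^{-b_i}$ when $b_i>0$, and $x_i\ge1$ when $b_i=0$.

Sharing the data of slot $j$ equally among the other slots gives

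$$
W(x_{-j};B)\le\sum_{i\ne j}x_i\phi(b_i+b_j/n).
$$

It therefore suffices to prove that $\Gamma\ge0$, where

$$
\Gamma=\frac{\bar x}{n}+\frac{n-1}{nF_t(B)}\sum_ix_i\phi(b_i)-\frac1{tF_n(B)}\sum_j\sum_{i\ne j}x_i\phi(b_i+b_j/n).
$$

With $b$ fixed, $\Gamma$ is linear in $x$. If $b_i=0$, the coefficient of $x_i$ is

$$
\frac1{tn}\left(1-\frac{\sum_{j\ne i}\phi(b_j/n)}{\phi(B/n)}\right).
$$

This is nonnegative because $\phi$ is superadditive. We may thus lower each such $x_i$ to $1$, after which $x_i=e^{-b_i}$ for all $i$.

Write $\bar y=\frac1t\sum_je^{-(B-b_j)/n}$. Substitution gives

$$
\Gamma=\frac{\bar x-\bar y}{1-e^{-B/n}}-\frac{n-1}{n}\cdot\frac{\bar x-e^{-B/t}}{1-e^{-B/t}} .\tag{7}
$$

We show that (7) is nonnegative for every $b\ge0$ with sum $B$.

*Step 2: Reduction to one exceptional coordinate.* Up to a constant, (7) equals $\sum_jf(b_j)$, where $f(u)=c_1e^{-u}-c_2e^{u/n}$ and $c_2>0$. The function $e^uf''(u)$ is decreasing. Hence there is $u_0\in[0,B]$ such that $f$ is convex on $[0,u_0]$ and concave on $[u_0,B]$.

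If two coordinates exceed $u_0$, lower the smaller to $u_0$ and add the difference to the larger. By concavity, this does not increase $\Gamma$. Repeat until at most one coordinate exceeds $u_0$. Then replace all coordinates except a largest one by their average. By convexity, this does not increase $\Gamma$ either.

It remains to consider $b=(c+z,c,\dots,c)$, with $c,z\ge0$ and $tc+z=B$.

*Step 3: The remaining case.* For this $b$,

$$
\begin{aligned}
te^c(\bar x-\bar y)&=n(1-e^{-z/n})-(1-e^{-z}),\\
te^c(\bar x-e^{-B/t})&=t(1-e^{-z/t})-(1-e^{-z}).
\end{aligned}
$$

Let $\psi(s)=1-e^{-zs}$. Summing a geometric series gives

$$
k(1-e^{-z/k})-(1-e^{-z})=(1-e^{-z/k})\sum_{i=1}^{k-1}\psi(i/k).
$$

Consequently $te^c\,\Gamma=(n-1)(q_nh_n-q_th_t)$, where

$$
q_k=\frac{1-e^{-z/k}}{1-e^{-B/k}}\ge0,\qquad h_k=\frac1{k-1}\sum_{i=1}^{k-1}\psi(i/k)\ge0 .
$$

The number $q_k$ is the probability of $[0,z]$ under the density on $[0,B]$ proportional to $e^{-s/k}$. The density for $k=n$ divided by the density for $k=t$ is decreasing in $s$. Hence $q_n\ge q_t$.

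Finally, $\psi$ is concave and

$$
\frac in=\frac{n-i}{n}\cdot\frac it+\frac in\cdot\frac{i+1}{t}.
$$

Applying concavity and summing over $i=1,\dots,n-1$ gives

$$
\sum_{i=1}^{n-1}\psi(i/n)\ge\frac{n-1}{n}\sum_{i=1}^{n}\psi(i/t).
$$

Thus $h_n\ge h_t$, and $\Gamma\ge0$. ∎

## Appendix C: Proof of Theorem 2

Let $X=\xi+p^2U$, where $\xi$ is $0$ with probability $p$ and $1$ with probability $q=1-p$. The variable $U$ is independent of $\xi$ and uniform on $[1,2]$. Fix $B$ and $T$, write $F=F_T(B)$, and let $p\to0$. Then

$$
\bar J_T^{\rm eq}(B)=(1-p)F+O(p^2).
$$

A non-causal scheduler can use a single slot with $\xi=0$ when there is one, and equal-bit scheduling otherwise. Hence

$$
\bar J_T^{\rm IWF}(B)\le q^TF+O(p^2)=(1-Tp)F+O(p^2).
$$

Take any causal scheduler, and condition on all the variables $U$ and on any randomization. Let $u_1,\dots,u_T$ be its successive allocations when every $\xi$ equals $1$. They sum to $B$. By causality, the $j$th allocation is $u_j$ whenever the first $j$ values of $\xi$ equal $1$. The conditional expected energy is therefore at least

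$$
\sum_{j=1}^Tq^j\phi(u_j)\ge Te^{B/T}q^{(T+1)/2}-\sum_{j=1}^Tq^j=\Big(1-\frac{T+1}{2}p\Big)F+O(p^2).
$$

So the causal saving is at most $\frac12(T-1)pF+O(p^2)$, while the non-causal saving is at least $(T-1)pF+O(p^2)$. A small enough $p$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

For a list $x$ of $\ell$ inverse gains and a rate $\rho\ge0$, the non-causal saving is

$$
\begin{aligned}
S(x;\rho)&=\phi(\rho)\sum_ix_i-W(x;\ell\rho)\\
&=\max\Big\{e^\rho\sum_ix_i(1-e^{u_i}):\ u_i\ge-\rho,\ \sum_iu_i=0\Big\}.
\end{aligned}\tag{8}
$$

It is nonnegative, nondecreasing in $\rho$, and superadditive over disjoint lists.

**Lemma 4.** *Let $\ell\ge2$.*

*(a) If $A$ is a uniformly random set of $j$ indices, then*

$$
\mathbb E\,S(x_A;\rho)\ge\frac{j(j-1)}{\ell(\ell-1)}S(x;\rho).
$$

*(b) With $w_i=(\bar x-x_i)/(\bar x+x_i)$,*

$$
S(x;r)\ge\tfrac14\min(r,\tfrac12)\,\bar x\sum_iw_i^2 .
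$$

*Proof.* (a) Let $u$ attain (8). We may assume that $P=\sum_iu_i^+>0$. For $i\in A$ put

$$
\theta_i=\frac1P\sum_{l\in A:\ u_lu_i<0}|u_l|\in[0,1].
$$

The numbers $\theta_iu_i$, $i\in A$, sum to zero and are at least $-\rho$. Concavity gives $1-e^{\theta_iu_i}\ge\theta_i(1-e^{u_i})$. Whenever $u_i\ne0$, we have $\mathbb E[\theta_i1_{\{i\in A\}}]=j(j-1)/(\ell(\ell-1))$. This proves (a).

(b) Put $\epsilon=\frac12\min(r,\frac12)$, $u_i=\epsilon(w_i-\bar w)$ and $V=\sum_i(\bar x+x_i)w_i^2$. Then $u$ is feasible, and

$$
-\sum_ix_iu_i=\epsilon V,\qquad \sum_ix_iu_i^2\le2\epsilon^2V .
$$

Since $1-e^{u_i}\ge-u_i-u_i^2$, we obtain $S(x;r)\ge\epsilon V/2$. ∎

We now prove the theorem. Constants $C$ depend only on $r$. The finitely many deadlines at which equal-bit scheduling is used are covered by enlarging $C_r$.

Condition on the unordered list $x$ of all $T$ inverse gains, and put $S_0=S(x;r)$. By exchangeability, the order of the list is uniformly random. It suffices to prove (6) under this conditioning. Write $\zeta$ for the mean of $\tilde z_1,\dots,\tilde z_n$.

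*Step 1: Feasibility.* At a regular step with $\rho_j>0$, the IWF allocations differ from $\rho_j$ by

$$
u_i=\max(\ln(\lambda/\tilde z_i),-\rho_j),\qquad i\le j,\tag{9}
$$

for some $\lambda>0$, and these deviations sum to zero. If $\lambda>x^\circ e^r$, at least half of them would exceed $r$ and the others would be at least $-r$, which is impossible. Hence $|u_i|\le D$. If $\rho_j=0$, all deviations vanish.

It follows that $|I|\le\Theta+D\le m\min(r,1)$, so every allocation is nonnegative. Also $\sum_{j\le n-m}(r-\rho_j)\le K_{n-m}$, so the allocations total at least $rT$. Truncation at the backlog can only lower the energy, and we ignore it below.

*Step 2: The cost of clipping.* Let $\Sigma=\sum_j(\tilde z_j-z_j)\le x^\circ/T$. If $\Sigma>0$, then $x$ contains both $x^\circ$ and an entry below $x^\circ/T^2$. Moving $\min(r,1)$ nats between those two slots shows that $S_0\ge x^\circ\min(r,1)/4$. Thus in all cases

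$$
\Sigma\le CS_0/T,\qquad S(\tilde z;r)\le S(z;r)+e^r\Sigma\le CS_0 .\tag{10}
$$

*Step 3: The size of the imbalance.* Let $\mathcal R_j$ be generated by the observation phase, the unordered list $\{z_1,\dots,z_j\}$, and $z_{j+1},\dots,z_n$. These $\sigma$-fields decrease with $j$, and $d_j$ is $\mathcal R_{j-1}$-measurable.

Given $\mathcal R_j$, both $\rho_j$ and the regularity of step $j$ are determined, while $z_j$ is a uniformly chosen member of the unordered list. Therefore $\mathbb E[d_j\mid\mathcal R_j]=0$.

The deviations (9) are values of a $1$-Lipschitz function of $\ln\tilde z_i$ whose range we may restrict to $[-D,D]$. Since they sum to zero, their sum of squares is at most their sum of squared distances from the value of that function at $\ln\zeta$. Thus

$$
\sum_{i\le j}u_i^2\le\sum_{i\le j}\min\Big(2D,\Big|\ln\frac{\tilde z_i}{\zeta}\Big|\Big)^2\le36D^2\sum_{i\le n}\Big(\frac{\zeta-\tilde z_i}{\zeta+\tilde z_i}\Big)^2 .
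$$

The last step uses $\tanh(y/2)\ge\min(y,1)/3$ for $y\ge0$. Lemma 4(b) and (10) now give

$$
\zeta\,\mathbb E[d_j^2\mid\mathcal R_j]\le CD^2S_0/j .
$$

Let $M^*=\max_{j\le n-m}|M_j|$. The tail sums $M_{n-m}-M_j$ form a martingale as $j$ decreases, and $\zeta$ is measurable with respect to every $\mathcal R_j$. Doob's $L^2$ inequality yields

$$
\mathbb E[\zeta(M^*)^2]\le16\sum_j\mathbb E[\zeta d_j^2]\le CS_0\ln^3T.\tag{11}
$$

*Step 4: The cost of settlement.* Let $Y\le T\zeta/m$ be the mean of the last $m$ clipped inverse gains, and put

$$
G_j=\tilde z_j(e^r-e^{\rho_j+d_j}).
$$

Since $z_j\phi(b+k_j)=\tilde z_j\phi(b)+(\tilde z_j-z_j)$, the energy $\Delta$ saved over equal-bit scheduling satisfies

$$
\Delta\ge\sum_{j\le n-m}G_j-e^rT\zeta\,1_{\{M^*>\Theta\}}+e^rmY(1-e^{-I/m})-e^r\Sigma .
$$

We have $|I|\le\min(m,M^*)$, and $I=M_{n-m}$ unless $M^*>\Theta$. Hence

$$
m(1-e^{-I/m})\ge I-\frac{I^2}{m}\ge M_{n-m}-\frac{2(M^*)^2}{\Theta}-\frac{(M^*)^2}{m}.
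$$

Because $Y$ is $\mathcal R_{n-m}$-measurable, $\mathbb E[YM_{n-m}]=0$. Using $1_{\{M^*>\Theta\}}\le(M^*/\Theta)^2$ together with (10) and (11), we obtain

$$
\mathbb E\Delta\ge\sum_{j\le n-m}\mathbb EG_j-CS_0\Big(\frac{T\ln^3T}{m^2}+\frac1T\Big).\tag{12}
$$

*Step 5: The main term.* By the symmetry used in Step 3,

$$
j\,\mathbb E[G_j\mid\mathcal R_j]=(e^r-e^{\rho_j})\sum_{i\le j}\tilde z_i+1_{\{j\text{ regular}\}}S(\tilde z_1,\dots,\tilde z_j;\rho_j)\ge0 .
$$

If step $j$ is not regular, then the $\lfloor j/2\rfloor+1$ largest of the first $m+j$ inverse gains all occur after the observation phase. For $j\ge m$ this has probability at most $(j/(j+m))^{j/2}\le2^{-m/2}$. By (10), for $m\le j\le n-m$,

$$
\mathbb EG_j\ge\frac{\mathbb EH_j}{j}-C2^{-m/2}S_0,\tag{13}
$$

where, for every $j\le n$,

$$
H_j=(e^r-e^{\rho_j})\sum_{i\le j}\tilde z_i+S(\tilde z_1,\dots,\tilde z_j;\rho_j).
$$

Condition for a moment on the observation phase, and put $\gamma_j=j(j-1)/(n(n-1))$. We claim that the conditional mean of $H_j$ is at least $\gamma_jH_n$.

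For the second term of $H_j$, this follows from $\rho_j\ge\rho_n$ and Lemma 4(a). The first term vanishes if $K_n=0$. Otherwise, concavity of $K\mapsto e^r-e^{(r-K/n)^+}$ gives

$$
e^r-e^{\rho_j}\ge\frac{K_j}{K_n}(e^r-e^{\rho_n}).
$$

Any one or two given entries lie among the first $j$ with probability at least $\gamma_j$. So the conditional mean of $K_j\sum_{i\le j}\tilde z_i$ is at least $\gamma_jK_n\sum_{i\le n}\tilde z_i$. The claim follows.

Next, if $(b_i)$ delivers $nr$ nats over $z$, then $((b_i-k_i)^+)$ delivers at least $n\rho_n$ nats over $\tilde z$ with no more energy. Therefore

$$
H_n=\phi(r)\sum_i\tilde z_i-W(\tilde z;n\rho_n)\ge S(z;r).
$$

Averaging over the observation phase and applying Lemma 4(a) again gives

$$
\mathbb EH_j\ge\frac{j(j-1)}{T(T-1)}S_0 .
$$

Substitute this in (13) and sum over $m\le j\le T-2m$. With (12),

$$
\mathbb E\Delta\ge S_0\left[\frac12-C\Big(\frac mT+\frac{T\ln^3T}{m^2}+T2^{-m/2}\Big)\right].
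$$

The choice of $m$ proves (6).

*Step 6: A fixed i.i.d. distribution.* Remove the conditioning on $x$, and let $s_\ell=\mathbb E\,S(X_1,\dots,X_\ell;r)/\ell$. We have

$$
\mathbb ES_0\le T\nu_1\phi(r),\qquad \mathbb Ec\le m\nu_1/T^2\to0 .
$$

Since $\rho_j\le r$, we also have $H_j\ge S(\tilde z_1,\dots,\tilde z_j;r)$.

Fix $\ell$. Clipping raises the IWF energy of a block of $\ell$ slots by at most $c\,\phi(\ell r)$. By superadditivity,

$$
\mathbb EH_j\ge\lfloor j/\ell\rfloor\big(\ell s_\ell-\phi(\ell r)\,\mathbb Ec\big).
$$

Equations (12) and (13) then give $\liminf_T\mathbb E\Delta/T\ge s_\ell$ for every $\ell$. On the other hand, $\mathbb E\Delta/T\le s_T\le\sup_\ell s_\ell<\infty$. Hence $s_T-\mathbb E\Delta/T\to0$, which is the last assertion. ∎
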